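# Tracking Join Sizes over Size-Bounded Update Streams Using Counter Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two relations of size $n$, over a domain of $m$ values, that change through an arbitrarily long stream of single-tuple insertions and deletions. An estimate of their join size $J$ with additive error $n^2/k$ has relative error $\epsilon$ once $k\ge n^2/(\epsilon J)$. The skimmed sketch of Ganguly, Garofalakis and Rastogi gives such an estimate in $O(k\log(m/\delta)\sqrt{\log n})$ words, with failure probability $\delta$. The best later bounds that do not depend on the stream length are $O(k\log(1/\delta))$ words with randomization and at least $k^2$ words without it.

We improve both bounds, assuming that only existing tuples are deleted and that $n$ is a known bound on the relation sizes *at all times*. Our first algorithm is deterministic and uses $O(k\log(2m/k))$ words. Our second is randomized but never violates the error bound. On a stream that is independent of its coins, it occupies $O(k+\log(1/\delta))$ words at any given moment with probability $1-\delta$. Both have logarithmic update time.

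We also show that a size assumption is needed. If the relations may grow to $\alpha n$ tuples before shrinking to $n$, then for $n\ge k^3$ and $m\ge k^2$ the deterministic space complexity is $k\min\{\alpha,k\}$, up to logarithmic factors.

## 1 Introduction

Many monitored relations stay moderate in size while their contents turn over indefinitely. A router's table of open connections, an exchange's book of outstanding orders and a service's list of active sessions are examples. A synopsis that tracks the join size of two such relations must be small, must absorb deletions, and should remain accurate however long the system runs. It is often queried continuously, so a wrong answer has to be very unlikely at each query.

For the known randomized synopses, this last requirement multiplies the space by the logarithm of the inverse failure probability. For the known deterministic ones, it squares the space. We show that when the relation sizes stay bounded, the first cost becomes additive and the second becomes a logarithmic factor.

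**Previous Work.** Let $J$ be the join size and $n$ the size of each relation, and put $k=n^2/(\epsilon J)$. A word has $\Theta(\log(mn))$ bits. Alon et al. [2] introduced sketches for join sizes and proved an $\Omega(n^2/J)$ lower bound. Ganguly, Garofalakis and Rastogi [1, Theorem 5] reached that bound up to logarithmic factors. Their skimmed sketch achieves relative error $\epsilon$ with probability $1-\delta$ in $O(k\log(m/\delta)\sqrt{\log n})$ words. The Count-Min sketch [3] lowered this to $O(k\log(1/\delta))$, which is the best worst-case bound we know of for long streams with deletions. Other work refines the error for skewed or weakly overlapping data [4, 5].

The known deterministic sketches [6, 7] use at least $k^2$ counters. Nelson, Nguyen and Woodruff [7] obtain $O(k^2\log m)$. Ganguly [8] proved that quadratic space is necessary for deterministic frequency estimation over unrestricted update streams.

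Smaller synopses exist when the total number $T$ of updates is close to $n$. Applying the Misra–Gries algorithm [9] separately to insertions and deletions takes $O(kT/n)$ words, and [10, 11] develop this bounded-deletion model further. These bounds deteriorate as $T/n$ grows, as it does in each of the applications above.

**Our Contributions.** We call the streams *$n$-bounded* if neither relation ever holds more than $n$ tuples. This places no limit on the number of deletions. For such streams we obtain the last two rows of Table 1.

| Method | Words | Failure |
|---|---|---|
| Skimmed sketch [1] | $O(k\log(m/\delta)\sqrt{\log n})$ | wrong with probability $\delta$ per query |
| Count-Min [3] | $O(k\log(1/\delta))$ | wrong with probability $\delta$ per query |
| Deterministic sketch [7] | $O(k^2\log m)$ | none |
| Misra–Gries [9] | $O(kT/n)$ | none |
| **Theorem 1** | $O(k\log(2m/k))$ | none |
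| **Corollary 1** | $O(k+\log(T/\delta))$ | never wrong; halts with probability at most $\delta$ over the whole stream |

**Table 1.** Space for additive error $n^2/k$ on $n$-bounded streams of length $T$.

• A DETERMINISTIC ALGORITHM IN NEAR-LINEAR SPACE. Theorem 1 removes the failure probability from the guarantee of [1]. It also uses less space than the bound of [1], for every $\delta$. Compared with the deterministic sketches, it reduces the dependence on $k$ from quadratic to linear.

• A RANDOMIZED ALGORITHM WITH ADDITIVE COST OF CONFIDENCE. Theorem 2 replaces the product $k\log(1/\delta)$ by the sum $k+\log(1/\delta)$, and randomness affects only its memory usage. With a fixed memory of $O(k)$ words it answers every query on a stream of length $2^{k}$, except with probability $2^{-k}$. For a single query with constant $\delta$, it saves no space over Count-Min.

• LOWER BOUNDS. Theorem 3 shows that $O(k)$ words are optimal when $\delta\le m^{-\Omega(1)}$, $k\le m^{1-\Omega(1)}$ and $n\le m^{O(1)}$. Theorem 4 determines, up to logarithmic factors and for large $m$ and $n$, what deterministic algorithms must pay when the relations temporarily exceed the size bound.

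The size bound is a real restriction. The guarantees of [1, 3, 7] involve only the sizes at query time, so those methods remain preferable after a relation has shrunk by a large factor. Our synopses are not linear, which is how they benefit from the bound.

Several of our ingredients are known. The tree of bounded counters and its insertion rule come from the q-digest of Shrivastava et al. [12], in the top-down form described in [13]. That structure was designed for insertions. Our randomized algorithm uses sample-and-hold [14], whose extension to deletions is due to [15, 16]. Used alone, that method needs $O(k\log(1/\delta))$ words here. Estan and Varghese [14] also used hashed filters to decide which values to hold, for insertion streams.

Kallaugher and Price [17] showed, for other problems, that constraints on intermediate states can separate streaming from linear sketching. Errors measured against the largest past value of a statistic appear in [18]. What we add is a deletion rule for the counter tree, its use to set the sampling rate, an analysis that is independent of the stream length, and Theorem 4.

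## 2 Streams and Dense Frequencies

### 2.1 The Update-Stream Model

The relations $F$ and $G$ are initially empty and take values in $\mathcal D=\{1,\dots,m\}$, where $m\ge2$. Each update inserts one tuple or deletes one tuple that is present. We write $f_u$ and $g_u$ for the current frequencies of value $u$, and $|F|$ and $|G|$ for the current sizes. The join size is $J=f\cdot g$. Unless stated otherwise, the streams are $n$-bounded and the algorithm is given $n$.

The accuracy parameter $k$ is an integer with $1\le k\le\min\{m,n\}$. For larger $k$, the frequencies can be stored exactly in $O(k)$ words. Word operations take unit time. These include drawing a random word and multiplying in a finite field whose elements occupy $O(1)$ words. Logarithms are binary.

### 2.2 From Dense Frequencies to Join Sizes

Call a vector $\hat f$ an *$\eta$-skim* of $f$ if $0\le\hat f_u\le f_u\le\hat f_u+\eta$ for every $u$. The algorithm of [1] adds four subjoin estimates. With one-sided frequency estimates, the dense–dense subjoin suffices. A similar reduction appears in [7].

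**Lemma 1.** If $\hat f$ and $\hat g$ are $\eta$-skims of $f$ and $g$, then $\hat J=\hat f\cdot\hat g$ satisfies $\hat J\le J\le\hat J+\eta(|F|+|G|)$.

*Proof.* We have $J-\hat J=(f-\hat f)\cdot g+\hat f\cdot(g-\hat g)$. The first term lies in $[0,\eta|G|]$ and the second in $[0,\eta|F|]$. □

From now on, $\eta=n/(2k)$. It remains to maintain an $\eta$-skim of a single stream, say $F$.

## 3 Intuition Underlying our Algorithms

Arrange subsets of the domain in a tree, and give each node a counter of limited capacity. An inserted tuple is counted at the highest node that contains its value and still has room. Only frequent values reach the leaves, where they are counted individually.

The difficulty with a deletion is that we do not know which node counted the tuple. However, the nodes containing a given value form a chain. We can therefore decrement a lower node and imagine that one of its tuples has moved up into the vacated place. Moving a tuple upward loses information about its value, but never records anything false. Since the capacities limit how much is uncertain about any value, errors do not accumulate over time.

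*Example 1.* Let $\mathcal D=\{1,2,3,4\}$. Give the nodes $[1,4]$, $[1,2]$ and $[3,4]$ capacity 2, and leave the leaves unlimited. After inserting $1,1,3,3,3$, the counters of $[1,4]$, $[3,4]$ and leaf $3$ are $(2,2,1)$.

Suppose that $3$ is deleted twice. Charging the root would give $(0,2,1)$, which wrongly implies that value $1$ is absent. Charging the lowest positive counter each time gives $(2,1,0)$, which is consistent with the relation $\{1,1,3\}$.

Suppose instead that $1$ is deleted. We move a tuple from leaf $3$ into the vacated place at the root, obtaining $(2,2,0)$. The root stays full, which keeps the tree small. □

A binary tree over the domain has depth about $\log m$, and this factor enters the space bound. To remove it, we let the capacities halve at each level, so that their sum is proportional to the first one. We also hash the values, so that infrequent values seldom descend far. Frequent values are taken out of the tree by sampling, at a rate that doubles with each level.

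## 4 Join Size Estimation Using Counter Pools

### 4.1 Counter Pool Data Structure

A *pool* is a forest with $W$ roots, fan-out $b$ and levels $0,\dots,D$. Each value $u$ has a root-to-leaf *path* $v_0(u),\dots,v_D(u)$. A node $v$ at level $i$ has a counter $c[v]$, initially zero, and a capacity $\theta_i$. The capacities $\theta_0,\dots,\theta_{D-1}$ are positive integers, and $\theta_D=\infty$. A node is *full* when its counter equals its capacity. Figure 1 gives the two operations.

```
Procedure ADD(u)
1. i := the smallest level such that v_i(u) is not full;
2. c[v_i(u)] := c[v_i(u)] + 1;

Procedure REMOVE(u)
1. v := the deepest node on the path of u with c[v] > 0;
2. while v has a child v' with c[v'] > 0 do v := v';
3. c[v] := c[v] - 1;
```
**Fig. 1.** Maintaining a Counter Pool.

For a tuple $x$, let $\ell(x)$ be the level chosen when $x$ was added.

**Lemma 2.** Suppose REMOVE$(u)$ is called only when the pool contains a tuple of value $u$. Any such tuple may be regarded as the one removed. Then the following hold at all times.

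(a) Every non-root node with a positive counter has a full parent.

(b) The tuples in the pool can be placed at nodes so that each node $v$ receives exactly $c[v]$ tuples, and each tuple $x$ lies on the path of its value at a level at most $\ell(x)$.

*Proof.* We use induction on the operations. ADD increments a root or a node with a full parent, and we place the new tuple there. Both properties are preserved.

Consider the removal of a tuple $x$ of value $u$, currently placed at node $a$. Then $a$ is on the path of $u$ and $c[a]>0$. So Step 1 is well defined and selects $a$ or a descendant of $a$. The node $v$ decremented in Step 3 is therefore also $a$ or a descendant of $a$. No child of $v$ has a positive counter, so (a) is preserved.

If $v=a$, discard $x$. Otherwise, discard $x$ and move one tuple $y$ from $v$ to $a$. Since $a$ is an ancestor of $v$, it lies on the path of the value of $y$, at a smaller level. In either case the placement agrees with the new counters. □

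The placement is used only in the analysis. We store an array of roots and, below it, linked records for the nodes with positive counters. By (a), there are at most
$$W+b\cdot(\text{number of full nodes})\tag{1}$$
records. For constant $b$, a record takes $O(1)$ words and an operation takes $O(D+1)$ time once the path is known.

### 4.2 Deterministic Estimation

**Theorem 1.** There is a deterministic one-pass algorithm that, on $n$-bounded streams of any length, uses $O(k\log(2m/k))$ words and $O(\log m)$ time per update. At any moment it can report an estimate $\hat J$ with
$$\hat J\le J\le\hat J+n^2/k.$$

*Proof.* Pad the domain to a power of two, $m'<2m$. Let $W$ be the least power of two with $W\ge k$, and let $D=\log(m'/W)\le\log(2m/k)$. If $D=0$ or $\eta<D$, then $m<2k$ or $n<2kD$. In these cases we store $f$ exactly in a balanced search tree.

Otherwise, the roots are $W$ equal intervals of the domain, and each internal node splits its interval in half. The leaves are single values. Give every internal node capacity $\theta=\lfloor\eta/D\rfloor\ge n/(4kD)$. Process insertions with ADD and deletions with REMOVE, and let $\hat f_u=c[v_D(u)]$.

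In the placement of Lemma 2(b), all tuples at $v_D(u)$ have value $u$. The other tuples of value $u$ lie in $D$ nodes of capacity $\theta$. Hence $\hat f$ is an $\eta$-skim.

Each full node holds $\theta$ tuples, so at most $n/\theta\le4kD$ nodes are full. By (1), there are at most $2k+8kD$ records. We treat $G$ in the same way and compute $\hat f\cdot\hat g$ by traversing the two pools together. Lemma 1 gives the error bound. □

### 4.3 Randomized Estimation with a Certain Error Bound

**Sampled-Pool Algorithm.** If $\eta<2$, then $n<4k$ and we store $f$ exactly. Otherwise, set
$$D=\lfloor\log\eta\rfloor,\qquad \theta_i=2^{D-1-i}\quad(0\le i<D),\qquad p_i=2^{i-D}\quad(0\le i\le D).$$
These parameters satisfy
$$\sum_{i<D}\theta_i<\eta,\qquad p_i\theta_i=\tfrac12\quad(i<D),\qquad p_D=1,\qquad np_0<4k.\tag{2}$$

Let $W$ be as in Theorem 1, let $b=8$, and let $r=\lceil\ln(8/\delta)\rceil$. Draw a $2r$-wise independent hash function $h$ from $\mathcal D$ to uniform strings of $\log W+3D$ bits. The node $v_i(u)$ is given by the first $\log W+3i$ bits of $h(u)$. A random polynomial of degree less than $2r$ over a binary field with $O(\log(mn))$-bit elements provides $h$. It takes $O(r)$ words to store and $O(r)$ time to evaluate.

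In addition to the pool, a balanced search tree stores the values with $\hat f_u>0$. We call these values *held*. Figure 2 gives the update procedures.

```
Procedure INSERT(u)
1. if fhat[u] > 0 then { fhat[u] := fhat[u] + 1; return; }
2. i := the smallest level such that v_i(u) is not full;
3. with probability p_i (using a fresh coin) do fhat[u] := 1;
4. otherwise ADD(u);

Procedure DELETE(u)
1. if fhat[u] > 0 then fhat[u] := fhat[u] - 1;
2. else REMOVE(u);
```
**Fig. 2.** The Sampled-Pool Algorithm.

**Analysis.** View the tuples of each value as a stack, so that a deletion removes the most recent one. A tuple is *tested* if its insertion reaches Step 2, and we write $\ell(x)$ for the level chosen there. A tested tuple becomes an *anchor* in Step 3 or is *pooled* in Step 4.

**Lemma 3.** For every outcome of the random choices, $\hat f$ is always an $\eta$-skim of $f$.

*Proof.* By induction on the updates, the stack of $u$ consists of pooled tuples, possibly followed by one anchor and some untested tuples. The counter $\hat f_u$ counts the anchor and the tuples above it. In particular, REMOVE$(u)$ is called only when the top tuple is pooled, so Lemma 2 applies.

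The difference $f_u-\hat f_u$ is the number of pooled tuples of value $u$. Since $p_D=1$, the counters at level $D$ stay zero. By Lemma 2(b) and (2), the difference is less than $\eta$. □

To bound the memory, fix the update sequence and a moment in it. Let $X_u$ be the stack of $u$ at that moment, and let $X=\bigcup_uX_u$. These sets do not depend on the random choices. When a tuple $x\in X_u$ arrived, the tuples of value $u$ then present were exactly those below $x$ in $X_u$. Thus we need to examine only the at most $n$ insertions in $X$, however long the stream has been.

For $x\in X$, let $q_x=p_{\ell(x)}$ if $x$ was tested, and $q_x=0$ otherwise. Put $Q_u=\sum_{x\in X_u}q_x$ and $Q=\sum_uQ_u$. Let $H$ be the number of held values, which equals the number of anchors in $X$.

By Lemma 2(b), a full node at level $i$ holds $\theta_i$ tuples, each with $q_x\ge p_i$. These contribute at least $1/2$ to $Q$, so at most $2Q$ nodes are full. By (1), the synopsis occupies
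$$O(k+r+Q+H)\text{ words}.\tag{3}$$

We next compare $Q$ with a quantity that depends only on $h$. For $x\in X_u$, let $L_i(x)$ count the tuples that were present when $x$ arrived and whose values $w$ satisfy $w\ne u$ and $v_i(w)=v_i(u)$. This count includes tuples that were not pooled. Define
$$y_x=p_0+\sum_{i<D}\frac{2p_{i+1}}{\theta_i}L_i(x),\qquad Y_u=\sum_{x\in X_u}y_x,\qquad Z=\sum_u\min\{1,Y_u\}.$$

**Lemma 4.** If $Y_u<1/4$, then $Q_u\le Y_u$.

*Proof.* We show that $q_x\le y_x$ for all $x\in X_u$, by induction from the bottom of the stack. The claim is immediate if $x$ is untested or $\ell(x)=0$.

Suppose that $\ell(x)=i+1$. When $x$ arrived, the node $v_i(u)$ was full, so Lemma 2(b) placed $\theta_i$ tuples there. Each of these with value $u$ is a tuple $x'$ below $x$ in $X_u$, and has $q_{x'}\ge p_i=1/(2\theta_i)$. By the induction hypothesis, the $q_{x'}$ below $x$ sum to at most $Y_u<1/4$. So fewer than $\theta_i/2$ of the tuples at the node had value $u$. Therefore $L_i(x)>\theta_i/2$, and $y_x\ge p_{i+1}=q_x$. □

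The next proof uses the symmetric-polynomial method of Schmidt, Siegel and Srinivasan [19].

**Lemma 5.** $E[Z]\le516k$, and $P[Z>1400k+2r]\le2e^{-r}$.

*Proof.* Split each $L_i(x)$ according to whether $w<u$ or $w>u$. This gives $Y_u=f_up_0+Y_u^<+Y_u^>$. By (2),
$$Z\le4k+\sum_u\min\{1,Y_u^<\}+\sum_u\min\{1,Y_u^>\}.\tag{4}$$
We treat the first sum. The second is handled by reversing the order of the domain.

Two distinct values share a level-$i$ node with probability $1/(W8^i)$. At most $n$ tuples were present at any arrival. Also, $2p_{i+1}/\theta_i=8\cdot4^ip_0^2$. Hence
$$\sum_uE[Y_u^<]\le n\sum_{i<D}8\cdot4^ip_0^2\cdot\frac{n}{W8^i}\le\frac{16(np_0)^2}{W}\le256k=:\mu.$$
With (4), this proves the bound on $E[Z]$.

Each $Y_u^<$ is a linear combination, with fixed non-negative coefficients, of indicators $\mathbf 1[v_i(w)=v_i(u)]$ with $w<u$. Take $u_1<\dots<u_r$ and one such indicator for each $u_j$, with partner $w_j<u_j$ and level $i_j$. Their product involves at most $2r$ hash values, which are independent.

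The value $u_r$ is larger than all the others involved, so it occurs only in the last indicator. Conditioned on the other hash values, that indicator has mean $1/(W8^{i_r})$. Removing it and repeating the argument gives
$$E\Big[\prod_{j=1}^rY^<_{u_j}\Big]=\prod_{j=1}^rE[Y^<_{u_j}].$$

Put $z_u=\min\{1,Y_u^<\}$. Let $M$ be the sum of $z_{u_1}\cdots z_{u_r}$ over all sequences of $r$ distinct values. The identity above gives $E[M]\le\mu^r$.

If $\sum_uz_u\ge e\mu+r$, then the sum remains at least $e\mu$ after any $r-1$ terms are omitted, because each $z_u\le1$. Summing over the entries of the sequence one at a time then gives $M\ge(e\mu)^r$. By Markov's inequality, this has probability at most $e^{-r}$. The tail bound follows from (4), since $4+512e<1400$. □

**Lemma 6.** Condition on $h$. Then $E[H]=E[Q]\le5Z$. Moreover, with probability at least $1-2e^{-r}$,
$$Q\le7Z+2r\qquad\text{and}\qquad H\le2(Q+r).$$

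*Proof.* Let $a_x$ indicate that $x$ is an anchor. Given all coins tossed before $x$ arrived, $q_x$ is determined and $a_x$ is a Bernoulli variable with mean $q_x$. In particular, $E[H]=E[Q]$.

Call $u$ *crowded* if $Y_u\ge1/4$. The crowded values are determined by $h$, and there are at most $4Z$ of them. Let $Q'$ and $H'$ be their contributions to $Q$ and $H$. Each stack has at most one anchor, so $H'\le4Z$. By Lemma 4, $Q\le Q'+Z$. Since $E[Q']=E[H']$, we get $E[Q]\le5Z$.

Given the earlier coins, $2^{-a_x}$ has mean $1-q_x/2\le e^{-q_x/2}$. Multiplying over the tuples of the crowded stacks in order of arrival gives
$$E\big[e^{Q'/2}\,2^{-H'}\big]\le1.$$
Except with probability $e^{-r}$, we therefore have $Q'\le2H'\ln2+2r\le6Z+2r$.

Similarly, $2^{a_x}$ has conditional mean $1+q_x\le e^{q_x}$, so $E[2^He^{-Q}]\le1$. Except with probability $e^{-r}$, we have $H\ln2\le Q+r$. □

**Theorem 2.** Let $0<\delta\le1/2$. On $n$-bounded streams of any length, the sampled-pool algorithm has the following properties.

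(a) At every moment, and for every outcome of its random choices, $\hat J\le J\le\hat J+n^2/k$.

(b) For every update sequence fixed in advance and every moment in it, the algorithm occupies $O(k+\log(1/\delta))$ words, both in expectation and with probability at least $1-\delta$.

(c) An update takes $O(\log(mn/\delta))$ time in the worst case. A query takes time linear in the occupied memory.

*Proof.* Keep one synopsis for each stream. Part (a) follows from Lemmas 1 and 3.

By Lemmas 5 and 6, $Q+H=O(k+r)$ in expectation, and also except with probability $4e^{-r}$. Part (b) follows from (3) and a union bound over the two streams, since $8e^{-r}\le\delta$.

An update involves one hash evaluation, $O(1)$ search-tree operations and $O(D)=O(\log n)$ steps in the pool. A query merges the two sorted lists of held values. □

Replacing $\delta$ by $\delta/T$ and taking a union bound over time gives a version with fixed memory.

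**Corollary 1.** Let $B>0$ and $k=\lceil n^2/(\epsilon B)\rceil$. For $n$-bounded streams of at most $T$ updates that are fixed in advance, a fixed memory of
$$O\Big(\Big(\Big\lceil\frac{n^2}{\epsilon B}\Big\rceil+\log\frac T\delta\Big)\log(mn)\Big)$$
bits suffices for the following guarantee. With probability at most $\delta$, the algorithm runs out of memory and halts. Every estimate reported before it halts has relative error at most $\epsilon$ whenever $J\ge B$. □

## 5 Space Lower Bounds

Our first bound is the usual indexing argument over a large alphabet (compare [20]).

**Theorem 3.** Let $4\le k\le\min\{m,n\}$ and $\delta\le1/8$. A one-pass algorithm that estimates $J$ to within $n^2/k$ with probability $1-\delta$ needs $\Omega(k\log\min\{1/\delta,\,2m/k\})$ bits. This holds even on $n$-bounded streams without deletions.

*Proof.* Let $K=\lfloor k/4\rfloor$ and $q=\lfloor\min\{1/(4\delta),\,m/K\}\rfloor\ge2$. Form $K$ disjoint groups of $q$ values. Choose one value uniformly and independently from each group, and insert $\lfloor n/K\rfloor\ge3n/k$ copies of it into $F$.

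If we continue by inserting $n$ copies of a value $u$ into $G$, then $J\ge3n^2/k$ when $u$ was chosen, and $J=0$ otherwise. A correct estimate separates these cases. Starting from the same memory state, we can try all $q$ values in a group. This identifies the chosen one with probability at least $1-q\delta\ge3/4$.

By Fano's inequality and the independence of the choices, the state needs at least
$$K\big(\log q-H_2(1/4)-\tfrac14\log(q-1)\big)=\Omega(k\log q)$$
bits, where $H_2$ is the binary entropy. □

Corollary 1 therefore matches this bound to within a constant factor when $\delta\le m^{-\Omega(1)}$, $k\le m^{1-\Omega(1)}$, $n\le m^{O(1)}$ and $\log(T/\delta)=O(k)$.

Now let the streams be only $\alpha n$-bounded, with queries made when $|F|,|G|\le n$. Replacing $n$ and $k$ by $\lceil\alpha\rceil n$ and $\lceil\alpha\rceil k$ leaves $\eta$ unchanged. So Theorem 1 and Lemma 1 give error $n^2/k$ in $O(\alpha k\log m)$ words of $O(\log(\alpha mn))$ bits. The sketch of [7] gives the same error with $O(k^2\log m)$ counters for any $\alpha$.

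The smaller of these two bounds is optimal up to logarithmic factors. Our proof adapts the projection argument behind the $\Omega(k^2)$ bound for linear sketches (see [7, 8]) to arbitrary algorithms with a limit on intermediate sizes.

**Theorem 4.** Let $k\ge580$, $n\ge k^3$, $m\ge k^2$ and $\alpha\ge1$. Suppose that, on all $\alpha n$-bounded streams, a deterministic one-pass algorithm estimates $J$ to within $n^2/k$ whenever $|F|,|G|\le n$. Then it uses $\Omega(k\min\{\alpha,k\})$ bits.

*Proof.* Let $R=\lceil144n/k\rceil$, so that $k/145\le n/R\le k/144$. Let $U$ be the largest multiple of 4 not exceeding $\min\{\alpha n/R,\,(n/R)^2\}$. Then
$$U=\Omega(k\min\{\alpha,k\}),\qquad U\le m,\qquad 48^2U\le R.$$
Suppose that the algorithm uses at most $U/10$ bits.

*Indistinguishable insertions.* We define states $\sigma_0,\dots,\sigma_R$, where $\sigma_0$ is the initial state. For $x\in\{0,1\}^U$, start from $\sigma_{t-1}$ and insert into $F$ the values in the support of $x$, in increasing order. By the pigeonhole principle, some set $S_t$ of at least $2^{0.9U}$ vectors leads to a single state. Call that state $\sigma_t$.

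*Each $S_t$ is wide in many directions.* Let $\Sigma_t$ be the covariance matrix of a uniform element of $S_t$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_U$. Their sum is at most $U/4$.

Add independent uniform noise on $[-\frac12,\frac12]^U$ to this element. The result has differential entropy $\log|S_t|$ and covariance $\Sigma_t+I/12$. The Gaussian maximizes entropy for a given covariance [21], so
$$0.9U\le\sum_j\psi(\lambda_j),\qquad\text{where }\ \psi(\lambda)=\tfrac12\log\big(2\pi e(\lambda+\tfrac1{12})\big).$$

The $U/4$ largest eigenvalues have average at most 1. If all the others were at most $1/36$, concavity would bound the right side by
$$U\big(\tfrac14\psi(1)+\tfrac34\psi(\tfrac1{36})\big)<0.88U.$$
Hence more than $U/4$ eigenvalues exceed $1/36$. Let $P_t$ be the orthogonal projection onto the span of their eigenvectors.

The range of a random variable is at least its standard deviation. So for every direction $w$ and every coordinate vector $e_u$,
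$$\max_{x,y\in S_t}w\cdot(y-x)\ \ge\ \sqrt{w^{\mathsf T}\Sigma_tw}\ \ge\ \tfrac16\|P_tw\|_2\ \ge\ w\cdot\tfrac16P_te_u.$$
By the separation theorem, $\frac16P_te_u$ lies in the convex hull of $S_t-S_t$.

*Concentrating the difference on one value.* The trace of $\sum_tP_t$ is at least $RU/4$. We can therefore choose $u$ so that $\bar z=\frac16\sum_tP_te_u$ has $\bar z_u\ge R/24$. Also, $\|\bar z\|_2\le R/6$.

Independently for each $t$, draw a pair $x_t,y_t\in S_t$ with $E[y_t-x_t]=\frac16P_te_u$. Put $z=\sum_t(y_t-x_t)$. Then
$$E\|z-\bar z\|_2^2\le RU\le(R/48)^2.$$
Fix an outcome with $\|z-\bar z\|_2\le R/48$. It satisfies
$$z_u\ge R/48\ge3n/k,\qquad \|z\|_1\le\sqrt U\,\|z\|_2\le\sqrt U\,R\le n.$$

*The two streams.* One stream inserts $x_1,\dots,x_R$ into $F$, and the other inserts $y_1,\dots,y_R$. Both reach $\sigma_R$, and both have size at most $RU\le\alpha n$. Continue both in the same way: delete the coordinatewise minimum of $\sum_tx_t$ and $\sum_ty_t$ from $F$, then insert $n$ copies of $u$ into $G$.

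The final frequency vectors of $F$ are the negative and positive parts of $z$, so both have size at most $n$. The join sizes are $0$ and $nz_u\ge3n^2/k$. The algorithm gives the same answer on both streams, which is a contradiction. □

## 6 Conclusions

On streams whose relations never exceed $n$ tuples, additive error $n^2/k$ in the join size can be guaranteed with certainty, however many deletions occur. A deterministic algorithm needs $O(k\log(2m/k))$ words. With randomization, $O(k+\log(1/\delta))$ words suffice at any given moment with probability $1-\delta$. Both results rest on a deletion rule that moves tuples only upward in a tree of counters.

We have not evaluated the algorithms experimentally, and we have not optimized the constants in Section 4.3. The main open question is whether a deterministic algorithm can achieve $O(k)$ words on $n$-bounded streams.
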